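# Who Benefits from Decentralized Trading? The Stochastic Clock and the Nash Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic clock market of Finster, Goldberg, Lock and Tullii brings prices in a trading network close to the set of competitive equilibria. We ask where in this set they go, and hence who receives the surplus. We consider small steps, long horizons and *regular* markets, in which equilibrium prices are bounded and some equilibrium has no ties. The answer is governed by the trades that do not take place: the clock favors equilibria that maximize the product of the margins by which these trades are refused. With fully substitutable preferences and no parallel trades, long-run mean prices attain the largest geometric mean of margins up to a factor $16\pi$, on every network. The selection becomes exact in two thick-market limits. One is replication of a two-sided substitutes market. The other allows arbitrary networks and preferences, and quotes each trade on many separately updated clocks. In these limits, myopic price takers reproduce the asymmetric Nash bargaining solution, with the number of outside contacts as bargaining power. Moreover, agents who never trade can steer the market close to any competitive division of the surplus.

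## 1 Introduction

Competitive equilibrium usually determines who trades with whom, but not on what terms. In the trading networks of Hatfield et al. (2013), equilibrium prices typically form a full-dimensional polytope whose points divide the same surplus very differently. Finster et al. (2026a) show that a simple process, the stochastic clock market, approaches this polytope. In every round a random agent reports her demand, and the price of each trade she rejects moves one step in her favor. They point out that convergence leaves the division of surplus open, and they study that question normatively, by looking for fair points of the core. In this paper, we show that the clock has an answer of its own.

The convergence proof does not suggest this. The clock is stochastic subgradient descent on a function that is constant on the equilibrium set, so the expected price change vanishes in the interior of that set. But prices do not stop there. A trade that does not take place is rejected by both of its agents, and its price performs a random walk. Now and then the walk makes the trade attractive to one of them. She turns down a current partner, which improves the terms she gets from that partner. With step size $\varepsilon$, such events move transaction prices substantially over order $\varepsilon^{-2}$ rounds.

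Informally, a walk confined to an interval of length $\ell$ visits the ends at a rate proportional to $1/\ell$, the derivative of $\log\ell$. This suggests that the clock maximizes the product of these lengths. The difficulty is that the walks are correlated, since an agent moves all her rejected prices at once, and that each walk moves the intervals of the others.

### 1.1 Contributions

Our results concern regular markets (Definition 1) and the limit $\varepsilon\to0$, $\varepsilon^2T\to\infty$, where $T$ is the number of rounds. Almost every finite-valued market that has a competitive equilibrium is regular. We define the *margins* of an equilibrium as subsidies that could be paid on all unused trades at once without upsetting it.

Our first contribution needs no large-market limit. Theorem 1 shows that, with fully substitutable agents and no parallel trades, long-run mean prices maximize the geometric mean of the margins up to a factor $16\pi$. The factor does not depend on the network, the valuations or the initial prices.

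Our second contribution is exact selection. Theorem 2 shows that, as the market becomes thick, transaction prices concentrate on the maximizers of a weighted product of margins. The weight of a trade is the number of contacts through which it is available. This holds for the unmodified clock in replicas of two-sided substitutes markets. It holds for every regular market, with intermediaries and complements, if each trade is instead quoted on many separately updated clocks.

Our third contribution draws the consequences for fairness in these thick markets. A buyer and a seller with outside options split their surplus according to the asymmetric Nash bargaining solution (Example 2). Finster et al. (2026a) prove that inessential agents receive nothing in the core. Theorem 3 shows that they can nevertheless decide what everyone else receives. Suitably many worthless contacts lead the clock arbitrarily close to any competitive payoff vector, including the one of maximum Nash welfare.

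### 1.2 Further Related Literature

The closest work is Finster et al. (2026a) and its revision (2026b). The revision proves last-iterate, high-probability guarantees for the clock, also without substitutability. These bound the distance to the equilibrium set, whereas we locate prices within it. We use their subgradient interpretation of the clock throughout. Lock et al. (2025) introduced a negotiation dynamic for the same model, which stops once all agents are satisfied. Our results do not apply to it.

Ascending auctions select an extreme equilibrium (Demange et al., 1986; Gul and Stacchetti, 2000). The literature on stochastic stability selects outcomes by adding rare mistakes to a learning rule. Young (1993) obtains the asymmetric version of the solution of Nash (1950) in bilateral bargaining, with weights given by sample sizes. Newton (2012) and Nax and Pradelski (2015) obtain equitable parts of the core in cooperative games and assignment games. Azar et al. (2009) and Bayati et al. (2015) reach the balanced outcomes of Kleinberg and Tardos (2008) with an equal split built into the update rule. Our agents make no mistakes and follow no sharing rule. The only randomness is the order of moves.

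Noise is known to move stochastic gradient descent along a manifold of minimizers of a smooth loss (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). That effect is driven by curvature. Our objective is piecewise linear, and the effect comes from the boundary of the set of minimizers.

Our proofs borrow three ideas: the sup-norm stability argument for substitutes of Arrow et al. (1959), the approach of Erdős (1945) to anti-concentration through the order structure of the Boolean cube, and the link between diffusion and transport distance of Jordan et al. (1998).

### 1.3 Organization

Section 2 presents the market and the clock. Section 3 defines margins and their Nash product. Section 4 states the selection theorems, and Section 5 applies them. Complete proofs are in Appendix A.

### 1.4 Notation

We write $e^\omega$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the sup-norm, and $x_+=\max\{x,0\}$.

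## 2 The Trading Network Market

A market $\mathcal M=(I,\Omega,v)$ has $n$ agents and $m$ trades. Trade $\omega$ has a buyer $b(\omega)$ and a different seller $s(\omega)$. Two trades are *parallel* if they join the same two agents, in either direction. Let $\chi^i_\omega$ be $1$ if $i=b(\omega)$, $-1$ if $i=s(\omega)$, and $0$ otherwise. For $\Psi\subseteq\Omega$, let $\Psi_i$ be the trades of $\Psi$ that involve $i$. The market is *two-sided* if no agent both buys and sells.

Agent $i$ has a valuation $v^i:2^{\Omega_i}\to\mathbb R\cup\{-\infty\}$ with $v^i(\emptyset)=0$. We identify her bundle $\Psi$ with the vector $x=\sum_{\omega\in\Psi}\chi^i_\omega e^\omega$. Her utility and indirect utility at prices $p$ are
$$u^i(x,p)=v^i(x)-\langle p,x\rangle,\qquad L^i(p)=\max_x u^i(x,p),$$
and she *demands* the maximizing bundles. Put $L=\sum_iL^i$.

We use full substitutability only through the following fact.

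**Fact 1** (Fujishige and Yang, 2003; Murota, 2003, Ch. 6; Hatfield et al., 2013, 2019). *Let $v^i$ be fully substitutable.*

*(i) If $x,x'$ have finite value and $x_\omega>x'_\omega$, then*
$$v^i(x)+v^i(x')\le v^i(x-g)+v^i(x'+g)$$
*for $g=e^\omega$, or for some $g=e^\omega-e^\psi$ with $x_\psi<x'_\psi$.*

*(ii) A bundle $x$ of finite value is demanded if no bundle $x\pm e^\omega$ or $x+e^\omega-e^\psi$ gives higher utility.*

*(iii) If all valuations are fully substitutable, a competitive equilibrium exists.*

### 2.1 Competitive Equilibrium and Regular Markets

A pair $(p,\Phi)$ with $\Phi\subseteq\Omega$ is a *competitive equilibrium* if every agent $i$ demands $\Phi_i$ at $p$. Let $P^*$ be the set of equilibrium prices. Fix an equilibrium allocation $\Phi$, and let $W=\sum_iv^i(\Phi_i)$. Payments cancel, so
$$L(p)-W=\sum_i\big[L^i(p)-u^i(\Phi_i,p)\big].$$
Hence $P^*$ is the set of minimizers of $L$, and also the set of prices at which every $i$ demands $\Phi_i$. Let $P^i\subseteq\mathbb R^{\Omega_i}$ be the polyhedron on which $i$ demands $\Phi_i$.

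**Definition 1.** A market is *regular* if $P^*$ is bounded and there is an equilibrium $(p^\circ,\Phi)$ at which every agent $i$ demands only $\Phi_i$. The trades in $\Phi$ are *active*. The $k$ trades in $\Lambda=\Omega\setminus\Phi$ are *idle*. A regular market is *separable* if each $P^i$ is described by linear inequalities that each involve at most one idle price.

In a regular market, $\Phi$ is the only efficient (welfare-maximizing) allocation, and $p^\circ$ is an interior point of $P^*$.

**Proposition 1.** *If valuations are finite, then $P^*$ is bounded. Moreover:*

*(a) A fully substitutable market with bounded $P^*$ and a unique efficient allocation is regular.*

*(b) On any network, the finite valuation profiles that admit an equilibrium but are not regular form a Lebesgue null set.*

*(c) A regular, fully substitutable market is separable if no agent has both an idle purchase and an idle sale. This includes all two-sided ones.*

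### 2.2 The Stochastic Clock Market

Each agent breaks ties by maximizing a fixed linear score that differs across bundles. The lexicographic rule of Finster et al. (2026a) is of this kind. Let $d^i(p)$ be the chosen bundle.

> **Algorithm 1** (the clock of Finster et al., 2026a). Start from prices $p^0$. In each round $t=0,1,\dots$, draw an agent $i$ independently and uniformly. Set $p^{t+1}_\omega=p^t_\omega-\varepsilon\chi^i_\omega$ for $\omega\in\Omega_i\setminus d^i(p^t)$, and keep all other prices.

**Definition 2.** Take a sequence of runs with $\varepsilon\to0$, horizons $T$ satisfying $\varepsilon^2T\to\infty$, and bounded initial prices. Let $\mu_\varepsilon$ be the law of $p^t$ for a uniformly random $t\in\{0,\dots,T-1\}$. A *long-run distribution* is any weak limit point of the laws $\mu_\varepsilon$.

Long-run distributions exist in regular markets and are supported on $P^*$ (Lemma 2). The next example shows that they can be far from the first equilibrium the clock could have stopped at.

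**Example 1.** A seller has one item of cost $0$, and two bidders have values $v_1>v_2>0$. In equilibrium, bidder 1 buys at a price $p_1\in[v_2,v_1]$. Start the clock at zero prices.

While $p_1<v_1$, bidder 1 changes nothing. Each move of the seller raises $p_1+p_2$ by at least $\varepsilon$, and each move of bidder 2 lowers it by at most $\varepsilon$. So the sum dominates a symmetric random walk. But the seller raises $p_2$ only when $p_2\le p_1$, so the sum stays below $2v_1+\varepsilon$. Hence $p_1$ has reached $v_1$ by round $t$ with probability tending to one as $\varepsilon^2t\to\infty$. It never falls below $v_1-\varepsilon$ afterwards.

The seller thus takes the entire surplus, however small $v_2$ is. Without bidder 2, the price would never exceed $\varepsilon$.

## 3 Margins and the Nash Product

Fix a regular market.

**Definition 3.** A *box* is a product of closed intervals $\prod_{\omega\in\Omega}J_\omega\subseteq P^*$ in which $J_\omega$ is a single point $q_\omega$ for each active trade. We call $q$ its *transaction prices* and $u^i(\Phi_i,q)$ its *payoffs*. Its *margins* are the lengths $\ell_\omega$ of the intervals $J_\omega$, $\omega\in\Lambda$.

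Nobody gains by deviating from $\Phi$ even if every idle trade is offered to its buyer at the bottom of its interval and to its seller at the top. So the equilibrium survives simultaneous subsidies $\ell_\omega$ on the idle trades.

**Definition 4.** Given weights $w_\omega>0$, a *Nash box* is a box maximizing $\prod_{\omega\in\Lambda}\ell_\omega^{w_\omega}$. We write $Q^*$ for the set of transaction prices of Nash boxes.

**Lemma 1.** *Nash boxes exist and all have the same margins $\ell^*>0$. The margins $\ell$ of every box satisfy*
$$\sum_{\omega\in\Lambda}w_\omega\frac{\ell_\omega}{\ell^*_\omega}\le\sum_{\omega\in\Lambda}w_\omega.\tag{1}$$

The set $Q^*$ has several points exactly when transaction prices can be shifted without changing the optimal margins. Our results say nothing about such shifts. In Example 1, the largest margin at price $p_1$ is $p_1-v_2$, so $Q^*=\{v_1\}$.

## 4 Equilibrium Selection in the Clock Market

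### 4.1 Markets of Any Size

With equal weights, (1) is the usual condition for proportional fairness. The clock satisfies it up to an absolute constant.

**Theorem 1.** *Let $\mathcal M$ be a regular market with fully substitutable agents and no parallel trades. Let $\bar p$ be the mean of any long-run distribution. Then $\bar p$ lies in a box with margins $\bar\ell>0$ such that the margins $\ell$ of every box satisfy*
$$\sum_{\omega\in\Lambda}\frac{\ell_\omega}{\bar\ell_\omega}\le16\pi k.$$
*In particular, the geometric mean of $\bar\ell$ is at least $1/(16\pi)$ times the largest possible. If $\mathcal M$ is separable, $16\pi$ can be replaced by $8\pi$.*

*Proof sketch.* (See Appendix A.3.) Each agent of an idle trade $\omega$ demands it a fraction $\varepsilon\lambda_\omega$ of the time, to first order. A quadratic potential gives $\sum_\omega\lambda_\omega\ell_\omega\le k$ for every box. It remains to show that a trade with a small margin is demanded often.

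The danger is that the reservation prices for $\omega$ follow the random walk of $p_\omega$. Substitutability prevents this. As long as $\omega$ is rejected, replacing one move of its buyer by a move of its seller shifts $p_\omega$ by $2\varepsilon$, but shifts the reservation prices by at most $\varepsilon$. The gap between them is therefore a strictly increasing function on a Boolean cube, and such a function cannot be concentrated. ∎

### 4.2 Thick Markets

Fix an integer $r\ge1$ and positive integers $w_\omega\le r$, $\omega\in\Omega$. Give each agent $r$ *desks*. Replace each trade $\omega$ by the edges $E_\omega$ of a simple $w_\omega$-regular bipartite graph between the desks of its seller and those of its buyer. Every edge is a copy of $\omega$ with its own price. So $w_\omega$ counts the contacts a desk has for this trade. We consider two ways to own the desks.

**Definition 5.**

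- In the *replica market*, each desk of agent $i$ is an independent trader with valuation $v^i$, who may use at most one of her edges from each $E_\omega$. We require $E_\omega$ to be connected for active $\omega$. This is an ordinary trading network, and Algorithm 1 runs on it unchanged.
- In the *fragmented market*, the traders are the original agents, and each may use at most one edge from each $E_\omega$. In every round a desk is drawn uniformly. Its owner chooses a bundle among all her edges, and the rejected edges at that desk move by $\varepsilon$ in her favor.

The replica market is a network version of the replication of Debreu and Scarf (1963), and it may be sparse. The fragmented market keeps the original economy. For $w\equiv1$, it describes $r$ venues that each run a clock.

For edge prices $p$, let
$$B(p)=\prod_{\omega\in\Omega}\Big[\min_{e\in E_\omega}p_e,\ \max_{e\in E_\omega}p_e\Big],$$
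and let $\ell_\omega(p)$ be the length of the interval for $\omega$.

**Theorem 2.** *Let $\mathcal M$ be regular, and let $\ell^*$ and $Q^*$ be defined by the weights $w$. Let $\mu$ be a long-run distribution of the fragmented market or, if $\mathcal M$ is separable, of the replica market. Then $B(p)$ is $\mu$-almost surely a box of $\mathcal M$, and*
$$\mathbb E_\mu\sum_{\omega\in\Lambda}w_\omega\left|\frac{\ell_\omega(p)}{\ell^*_\omega}-1\right|\le\frac{4}{r^{1/4}}\sum_{\omega\in\Omega}w_\omega.$$
*Consequently, as $r\to\infty$ with $\mathcal M$ and $w$ fixed, the distance from the transaction prices to $Q^*$ tends to zero in probability, uniformly over the graphs and the long-run distributions.*

The bound does not depend on the valuations, and substitutability is not assumed. Note the order of limits: the step size vanishes first, and then the market grows.

*Proof sketch.* (See Appendix A.4.) Our potential is a smoothed squared transport distance between the prices on $E_\omega$ and the uniform distribution on a side of a Nash box. Its gradient points away from an equilibrium, so its first-order drift is nonpositive. Its second-order drift is, up to small errors, at most a multiple of $\sum_\omega w_\omega(1-\ell^*_\omega/\ell_\omega(p))$. By (1), this is negative unless $\ell(p)=\ell^*$. A potential that is bounded below cannot keep falling. ∎

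## 5 Bargaining Power and Fairness

### 5.1 Nash Bargaining Without Bargaining

An *assignment market* is a two-sided market in which the bundles of finite value are those with at most one trade. It is fully substitutable, and its competitive payoffs form the core (Shapley and Shubik, 1971). Let $S_\omega=v^{b(\omega)}(\{\omega\})+v^{s(\omega)}(\{\omega\})$ be the surplus of trade $\omega$.

**Corollary 1.** *Fix an assignment market with a unique efficient matching, and fix $w$. As $r\to\infty$, long-run payoffs in the replica market converge in probability to the set of core imputations $u$ maximizing*
$$\prod_{\omega\in\Lambda}\big(u_{b(\omega)}+u_{s(\omega)}-S_\omega\big)^{w_\omega}.$$
*The maximizer is unique if the network is connected and some agent is unmatched.*

**Example 2.** A buyer and a seller share a surplus of $1$. Each could instead trade with an outsider of her own, generating surplus $o_b\ge0$ or $o_s\ge0$, where $o_b+o_s<1$. In the replica market, let every buyer know $w_b$ outsiders and every seller $w_s$. The limit payoffs maximize $(u_b-o_b)^{w_b}(u_s-o_s)^{w_s}$, so
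$$u_b=o_b+\frac{w_b}{w_b+w_s}(1-o_b-o_s).$$
This is the asymmetric Nash bargaining solution. The value of an outside option sets the disagreement point, and the number of contacts sets the bargaining power.

### 5.2 The Power of Inessential Agents

In a regular market, the *essential* agents are $I^+=\{i:\Phi_i\ne\emptyset\}$. Let $U\subseteq\mathbb R^{I^+}$ be the polytope of their competitive payoffs. For $\alpha\in\mathbb R^{I^+}_{>0}$, let $u^\alpha$ be the maximizer of $\prod_iu_i^{\alpha_i}$ over $U$.

Form $\mathcal M^+$ by giving each $i\in I^+$ an *exit option*. This is a trade $\omega_i$ sold to $i$ by a new agent. It has value $0$ to both, and $i$ cannot combine it with any other trade.

**Theorem 3.** *Let $\mathcal M$ be regular. Then $\mathcal M^+$ is regular, with the same efficient allocation and the same set $U$. For every $\alpha>0$ and $\delta>0$, there are contact numbers $w$ and an $r_0$ with the following property. For $r\ge r_0$, under every long-run distribution of the fragmented market of $\mathcal M^+$, payoffs are within $\delta$ of $u^\alpha$ with probability at least $1-\delta$. If $\mathcal M$ is separable, the same holds for the replica market. Moreover:*

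*(i) the vectors $u^\alpha$ are dense in $U$;*

*(ii) for equal weights $\alpha$, each $u^\alpha_i$ is positive and at least a $1/|I^+|$ fraction of the highest competitive payoff of $i$.*

By (ii), ample and equal access to worthless outside options leads to an approximately fair equilibrium, without taxes. This is consistent with the example of Finster et al. (2026a) in which an essential agent gets zero throughout the core. That market has two efficient allocations and is not regular.

## 6 Conclusion

In regular markets, the stochastic clock divides the surplus according to a Nash product of margins on unused trades. It does so approximately under full substitutability without parallel trades, and exactly in the two thick-market limits above.

Several questions remain. We do not know the best constant in Theorem 1, or what the clock selects in replicas of markets that are not separable. We have also not quantified how small $\varepsilon$ must be. Finally, unused contacts are valuable under the clock, so agents may wish to form links that create no surplus.

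## A Proofs

### A.1 Proofs of Sections 2 and 3

**Proof of Proposition 1.** With finite valuations, a trade with a sufficiently high price is wanted by its seller and refused by its buyer, whatever the other prices are. The reverse holds at sufficiently low prices. So $P^*$ is bounded.

For an allocation $\Phi$ and $\gamma>0$, put
$$v^i_\gamma(\Psi)=v^i(\Psi)+\gamma|\Psi\triangle\Phi_i|-\gamma|\Phi_i|.$$
If $(p,\Phi)$ is an equilibrium for $v_\gamma$, then under $v$ every agent demands only $\Phi_i$ at $p$.

(a) Let $\Phi$ be the efficient allocation. The perturbation is linear in the bundle, so it only translates demand and preserves full substitutability. For small $\gamma$, $\Phi$ remains the only efficient allocation. By Fact 1(iii), $v_\gamma$ has an equilibrium. Its allocation is efficient and therefore equals $\Phi$.

(b) The profiles for which $\Phi$ is an equilibrium allocation form the projection of a polyhedron. This set is convex, so its boundary is null. If $v$ is in its interior, then so is $v_\gamma$ for small $\gamma$, and $v$ is regular. There are finitely many $\Phi$.

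(c) Use the description of $P^i$ in Fact 1(ii). An inequality with two idle prices comes from a bundle $x+e^\omega-e^\psi$ with $x_\omega=x_\psi=0$. Then $\omega$ is an idle purchase and $\psi$ an idle sale. ∎

**Proof of Lemma 1.** Described by their endpoints, the boxes form a compact convex set. Some box around $p^\circ$ has positive margins. The function $\sum_\omega w_\omega\log\ell_\omega$ is strictly concave, so it has a unique maximizer $\ell^*>0$ among margin vectors. Inequality (1) is the first-order condition. ∎

### A.2 Long-Run Balance

This subsection covers all our dynamics. Consider any market in which $L$ has a nonempty bounded set $P$ of minimizers. Each agent's trades are partitioned into desks, and one of the $A$ desks is drawn uniformly in each round. Algorithm 1 has one desk per agent.

Drawing desk $a$ of agent $i$ adds $\varepsilon\Delta^a(p)$ to the prices. Here $\Delta^a_\omega=-\chi^i_\omega$ for the rejected trades at $a$, and the other entries are zero. Since $\sum_i\chi^i=0$, the vector $z(p)=\sum_a\Delta^a(p)$ is the sum of the chosen bundle vectors. Define
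$$G=L-\min L,\qquad R(p,y)=\sum_i\big[L^i(y)-u^i(d^i(p),y)\big]\ge0.$$
By quasilinearity,
$$\langle z(p),p-y\rangle=G(y)-G(p)-R(p,y).\tag{2}$$

Fix a sequence of runs as in Definition 2, and write $\mathbb E_\varepsilon$ for expectation under $\mu_\varepsilon$.

**Lemma 2.**

*(a) If $F$ is continuous and bounded below, then*
$$\liminf\ \varepsilon^{-2}\,\mathbb E_\varepsilon\sum_a\big[F(p+\varepsilon\Delta^a)-F(p)\big]\ge0.$$

*(b) For $y\in P$,*
$$\mathbb E_\varepsilon[G(p)+R(p,y)]\le\frac\varepsilon2\,\mathbb E_\varepsilon\sum_a\|\Delta^a\|^2+o(\varepsilon)=O(\varepsilon).$$

*(c) $\mathbb E_\varepsilon z=o(\varepsilon)$.*

*(d) $\mathbb E_\varepsilon\operatorname{dist}(p,P)\to0$. Long-run distributions exist and are supported on $P$. If $\mu_\varepsilon\to\mu$, the expectations of Lipschitz functions converge.*

**Proof.** (a) The expectation telescopes to $A\,\mathbb E[F(p^T)-F(p^0)]/T\ge-O(1/T)$, and $\varepsilon^2T\to\infty$.

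(b) Apply (a) to $F=\frac12\|p-y\|^2$ and use (2).

(c) For $y\in P$, (2) gives $\mathbb E\|p^T-y\|^2\le\|p^0-y\|^2+m\varepsilon^2T$. Hence
$$\mathbb E_\varepsilon z=\frac{A\,\mathbb E[p^T-p^0]}{\varepsilon T}=\varepsilon\cdot O\!\left(\frac{1+\sqrt{\varepsilon^2T}}{\varepsilon^2T}\right).$$

(d) The function $G$ is a maximum of finitely many affine functions. By the error bound of Hoffman (1952), $G\ge c\operatorname{dist}(\cdot,P)$ for some $c>0$. So (b) gives the first claim, and tightness and the support claim follow. A Lipschitz function differs by $O(\operatorname{dist}(p,P))$ from its value at the projection of $p$ onto $P$, which is bounded and continuous in $p$. ∎

From now on, we pass to a subsequence along which $\mu_\varepsilon$ converges to the given long-run distribution $\mu$.

### A.3 Proofs of Section 4.1

Assume the hypotheses of Theorem 1. For $\omega\in\Lambda$, let $f^b_\omega$ and $f^s_\omega$ be the $\mu_\varepsilon$-probabilities that $\omega$ is in the chosen bundle of its buyer and of its seller.

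**Lemma 3.** *Along a subsequence, $f^b_\omega/\varepsilon$ and $f^s_\omega/\varepsilon$ have a common finite limit $\lambda_\omega$. The margins of every box satisfy $\sum_{\omega\in\Lambda}\lambda_\omega\ell_\omega\le k$.*

**Proof.** If $d^i(p)\ne\Phi_i$ for some $i$, then $R(p,p^\circ)$ is at least a positive constant. By Lemma 2(b), this event has probability $O(\varepsilon)$. So both ratios are bounded, and $\mathbb E_\varepsilon\sum_a\|\Delta^a\|^2\to2k$. Also $f^b_\omega-f^s_\omega=\mathbb E_\varepsilon z_\omega=o(\varepsilon)$. This gives the limits.

Let $c$ be the center of a box, and let $c'$ be a corner most favorable to agent $i$. Both lie in $P^*$ and have the same transaction prices. So every bundle $\Psi$ satisfies
$$L^i(c)=L^i(c')\ge u^i(\Psi,c')=u^i(\Psi,c)+\tfrac12\sum_{\omega\in\Psi\cap\Lambda}\ell_\omega.$$
Thus $\mathbb E_\varepsilon R(p,c)\ge\frac12\sum_\omega(f^b_\omega+f^s_\omega)\ell_\omega$. Apply Lemma 2(b) with $y=c$, divide by $\varepsilon$, and pass to the limit. ∎

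Fix an idle trade $\omega$ with buyer $b$ and seller $s$. For $i\in\{b,s\}$, let $L^i_+(p)$ and $L^i_-(p)$ be her best utilities among bundles in which $x_\omega$ takes the higher and the lower of its two possible values. Both are finite. Otherwise $i$ could never use $\omega$, and $p_\omega$ could move indefinitely in her favor within $P^*$. Define
$$\rho^i(p)=p_\omega+L^i_+(p)-L^i_-(p),\qquad M_\omega=\rho^s-\rho^b,\qquad X(p)=p_\omega-\tfrac12\big(\rho^b(p)+\rho^s(p)\big).$$

The *reservation prices* $\rho^i$ do not depend on $p_\omega$. For $p\in P^*$, the interval $[\rho^b(p),\rho^s(p)]$ is the set of values to which $p_\omega$ alone can be changed without leaving $P^*$. Hence $|X|\le M_\omega/2$ on $P^*$.

On $P^*$, the functions $L^b_-$ and $L^s_+$ are the utilities of $\Phi_b$ and $\Phi_s$, so they are affine. The functions $L^b_+$ and $L^s_-$ are convex. Thus $M_\omega$ is concave on $P^*$, and Jensen's inequality gives
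$$\mathbb E_\mu|X|\le\tfrac12M_\omega(\bar p).\tag{3}$$

The *shadow update* of an agent is her update in Algorithm 1 when she must choose among bundles without $\omega$, with the same tie-breaking score. Its increments do not depend on $p_\omega$.

**Lemma 4.** *The functions $\rho^b$ and $\rho^s$ are $1$-Lipschitz in the sup-norm. If $p-p'\in\varepsilon\mathbb Z^\Omega$, applying the same agent's shadow update to $p$ and $p'$ does not increase their sup-distance.*

**Proof.** For $x,x',g$ as in Fact 1(i),
$$u^i(x,p)+u^i(x',p')+\langle g,p-p'\rangle\le u^i(x-g,p)+u^i(x'+g,p').\tag{4}$$

For the first claim, we may assume $p_\omega=p'_\omega$. Let $x$ attain $L^i_+(p)$ and let $x'$ attain $L^i_-(p')$. Apply (4) at coordinate $\omega$. Its right side is at most $L^i_-(p)+L^i_+(p')$, and $|\langle g,p-p'\rangle|\le\|p-p'\|_\infty$. So $\rho^i(p)-\rho^i(p')\le\|p-p'\|_\infty$.

For the second claim, let $x,x'$ be the shadow choices at $p,p'$, and let $\delta=\|p-p'\|_\infty$. The new difference is $p-p'+\varepsilon(x-x')$. If its norm exceeds $\delta$, then, up to symmetry, some coordinate $\psi$ has $p_\psi-p'_\psi=\delta$ and $x_\psi>x'_\psi$.

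Apply (4) at $\psi$. We have $g_\omega=0$ and $\langle g,p-p'\rangle\ge0$. Hence $x-g$ is also optimal at $p$, and $x'+g$ at $p'$, among bundles without $\omega$. The first tie was broken in favor of $x$, so $g$ has positive score. The second was broken in favor of $x'$, so $g$ has negative score. This is a contradiction. ∎

**Lemma 5.** $\lambda_\omega M_\omega(\bar p)\ge1/(8\pi)$.

**Proof.** Fix $h>0$ and let $H=\lceil nh/\varepsilon^2\rceil$. Starting from $p^t$, run $H$ shadow updates with the agents drawn in the true process, and call the result $\tilde p$. Let $K_t$ count the rounds in this window in which the drawn agent chooses $\omega$ in the true process.

At given prices, the true and shadow updates agree unless $\omega$ is chosen, and otherwise differ by at most $\varepsilon$ in each coordinate. By Lemma 4 and induction, $\|p^{t+H}-\tilde p\|_\infty\le\varepsilon K_t$. As $X$ is $2$-Lipschitz,
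$$|X(\tilde p)|\le|X(p^{t+H})|+2\varepsilon K_t.\tag{5}$$

Condition on $p^t$, on the set of $N$ rounds of the window in which $b$ or $s$ is drawn, and on the agents drawn in the other rounds. Then $X(\tilde p)=f(\xi)$, where $\xi\in\{0,1\}^N$ is uniform and a $1$ stands for $s$.

Change one entry of $\xi$ from $0$ to $1$. This raises $\tilde p_\omega$ by exactly $2\varepsilon$. Since $b$ and $s$ share no other trade, all other prices differ by at most $\varepsilon$ just after the changed round. They evolve independently of the price of $\omega$, so Lemma 4 preserves this bound. The final reservation prices therefore change by at most $\varepsilon$. Hence $f$ increases by at least $\varepsilon$.

Take a uniformly random maximal chain $\xi^0<\dots<\xi^N$ in the cube, and an independent $S\sim\mathrm{Bin}(N,\frac12)$. Both $\xi^S$ and $\xi^{N-S}$ are uniform on the cube, and their values under $f$ differ by at least $\varepsilon|2S-N|$. So $\mathbb E|f(\xi)|\ge\frac\varepsilon2\mathbb E|2S-N|$.

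Without the conditioning, $2S-N$ is distributed as a sum of $H$ independent variables that equal $1$ and $-1$ with probability $1/n$ each, and $0$ otherwise. The central limit theorem gives
$$\mathbb E|X(\tilde p)|\ge\sqrt{h/\pi}-o(1),$$
uniformly in $t$.

Now average (5) over $0\le t<T-H$. Each round lies in at most $H$ windows, so
$$\sqrt{h/\pi}-o(1)\le\frac{T}{T-H}\left(\mathbb E_\varepsilon|X|+\frac{2\varepsilon H}{n}\big(f^b_\omega+f^s_\omega\big)\right).$$
Since $H/T\to0$, Lemmas 2(d) and 3 and inequality (3) yield
$$\sqrt{h/\pi}\le\tfrac12M_\omega(\bar p)+4h\lambda_\omega\qquad\text{for all }h>0.$$
Small $h$ shows that $M_\omega(\bar p)>0$. Taking $h=\pi M_\omega(\bar p)^2$ gives the claim. ∎

**Proof of Theorem 1.** We have $\bar p\in P^*$ by convexity. For each idle $\omega$, let $J_\omega$ be the interval between its reservation prices at $\bar p$. By Lemmas 3 and 5, every box satisfies
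$$\sum_{\omega\in\Lambda}\frac{\ell_\omega}{|J_\omega|}\le8\pi\sum_{\omega\in\Lambda}\lambda_\omega\ell_\omega\le8\pi k.$$

Fix the active prices at $\bar p$. Moving one idle price within $J_\omega$ preserves all inequalities defining $P^*$. In a separable market, each inequality involves at most one idle price, so the intervals $J_\omega$ form a box.

In general, each inequality involves at most two prices by Fact 1(ii). Moving two prices within the intervals $\frac12(\bar p_\omega+J_\omega)$ gives the midpoint of two points of $P^*$. So these half-length intervals form a box containing $\bar p$. The statement on geometric means follows from the AM–GM inequality. ∎

### A.4 Proofs of Section 4.2

Assume the hypotheses of Theorem 2. The symbols $G,R,z,P$ now refer to the thick market, while $L^i,P^i,P^*$ refer to $\mathcal M$. Let $\nu$ be the number of traders per original agent, so $\nu=r$ or $\nu=1$.

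Consider a trader $j$ with valuation $v^i$. Let $\beta^j(p)\in\mathbb R^{\Omega_i}$ list her best price for each trade: the lowest on her edges if she buys, and the highest if she sells. Her indirect utility is $L^i(\beta^j(p))$. Define
$$C_j(p)=L^i(\beta^j(p))-u^i(\Phi_i,\beta^j(p))\ge0,$$
and, for active $\omega$,
$$D_\omega(p)=\sum_{j\text{ sells }\omega}\beta^j_\omega(p)-\sum_{j\text{ buys }\omega}\beta^j_\omega(p).$$
The function $D_\omega$ is positively homogeneous and is unchanged by adding a constant to all prices on $E_\omega$.

**Lemma 6.** *We have $D_\omega\ge0$ and $G=\sum_{\omega\in\Phi}D_\omega+\sum_jC_j$. If $G(p)=0$, then $B(p)$ is a box. In particular, $P$ is nonempty and bounded, and Lemma 2 applies.*

**Proof.** Replace each best price in $D_\omega$ by the trader's average price on her edges in $E_\omega$. Because the graph is regular, both sums become $\nu$ times the mean price on $E_\omega$. So $D_\omega\ge0$, with equality only if each trader sees a single price. In that case $p$ is constant on $E_\omega$, using connectedness in the replica market.

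The total indirect utility equals $\nu W+\sum D_\omega+\sum C_j$. Both sums vanish at the vector $\hat p^\circ$ that assigns $p^\circ_\omega$ to all of $E_\omega$. This proves the formula for $G$.

Suppose $G(p)=0$. Then the active sides of $B(p)$ are points, and $\beta^j(p)\in P^i$ for each trader $j$ with valuation $v^i$. We claim that the corner of $B(p)$ most favorable to $i$, restricted to $\Omega_i$, lies in $P^i$.

In the fragmented market, this corner is her vector of best prices. In the replica market, each inequality of $P^i$ involves at most one idle trade $\omega$. The most favorable price on $E_\omega$ is the best price of some desk of $i$, and that desk satisfies the inequality. This proves the claim.

Making idle trades less attractive to $i$ keeps $\Phi_i$ demanded. Hence $B(p)\subseteq P^*$. ∎

**Lemma 7.** *For any numbers $h_\omega>0$,*
$$\mathbb E_\mu\sum_{\omega\in\Lambda}\frac{w_\omega\ell^*_\omega}{\ell_\omega(p)+h_\omega}\le\sum_{\omega\in\Lambda}w_\omega\left(1+\frac{2\ell^*_\omega}{rh_\omega}\right)+\frac1r\sum_{\omega\in\Phi}w_\omega.$$

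**Proof.** Shrink a Nash box slightly toward $p^\circ$. This gives a box $B$, with center $c$ and margins $\sigma$, in the interior of $P^*$. Choose $\eta>0$ so that all vectors within sup-distance $\eta$ of $B$ lie in $P^*$. It suffices to prove the inequality with $\sigma$ in place of $\ell^*$, since we can then let $\sigma\to\ell^*$.

*The potential.* Let $N_\omega=rw_\omega=|E_\omega|$. For active $\omega$, let $\zeta_\omega$ be the mean price on $E_\omega$, and let $y^\omega=(p_e-\zeta_\omega)_{e\in E_\omega}$. Put
$$F_\omega(p)=\frac{N_\omega}2(\zeta_\omega-c_\omega)^2+\frac12\big(\|y^\omega\|-\eta\big)_+^2.$$

For idle $\omega$, let $\kappa_\omega(x)=h_\omega^{-2}(h_\omega-|x|)_+$. This is a probability density. Let $\varphi_\omega$ be the even function with $\varphi_\omega(0)=0$ and $\varphi_\omega''=2\kappa_\omega$, so that $|\varphi'_\omega|\le1$. Put
$$F_\omega(p)=\frac12\sum_{e\in E_\omega}(p_e-c_\omega)^2-\frac{\sigma_\omega}{4N_\omega}\sum_{e,e'\in E_\omega}\varphi_\omega(p_e-p_{e'}).$$
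The function $F=\sum_{\omega\in\Omega}F_\omega$ is bounded below and has a Lipschitz gradient.

*First-order terms.* Let $p'=p-\nabla F(p)$. For $e\in E_\omega$, differentiation gives
$$p'_e=\begin{cases}c_\omega+\theta_\omega y^\omega_e,&\omega\in\Phi,\\[2pt] c_\omega+\dfrac{\sigma_\omega}{2N_\omega}\displaystyle\sum_{e'\in E_\omega}\varphi'_\omega(p_e-p_{e'}),&\omega\in\Lambda,\end{cases}$$
where $\theta_\omega=\eta/\max\{\eta,\|y^\omega\|\}\le1$.

The idle entries of $p'$ lie in the sides of $B$, and the active entries are within $\eta$ of $c_\omega$. So every $C_j(p')$ is zero. Also $D_\omega(p')=\theta_\omega D_\omega(p)\le D_\omega(p)$. Thus $G(p')\le G(p)$ by Lemma 6, and (2) yields
$$\langle z(p),\nabla F(p)\rangle\le0\qquad\text{for all }p.$$

Define the remainders
$$\Gamma_\omega(p)=\varepsilon^{-2}\sum_a\big[F_\omega(p+\varepsilon\Delta^a)-F_\omega(p)-\varepsilon\langle\nabla F_\omega(p),\Delta^a\rangle\big].$$
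They are bounded uniformly in $p$ and $\varepsilon$. By Lemma 2(a) and the preceding inequality,
$$\liminf\ \mathbb E_\varepsilon\sum_{\omega\in\Omega}\Gamma_\omega\ge0.\tag{6}$$

*Second-order terms.* Call $p$ *typical* if no trader chooses an idle edge and $\|y^\omega\|<\eta/2$ for all active $\omega$. Choosing an idle edge makes $R(p,\hat p^\circ)$ at least a positive constant, and $y^\omega=0$ on $P$. By Lemma 2(b) and (d), $p$ is typical with probability tending to one. It therefore suffices to bound $\Gamma_\omega$ at typical prices, for small $\varepsilon$.

Let $\omega$ be active. The second term of $F_\omega$ vanishes near $p$. Each of the $2r$ desks incident to $E_\omega$ moves $\zeta_\omega$ by at most $\varepsilon/r$. Hence
$$\Gamma_\omega\le2r\cdot\frac{N_\omega}{2r^2}=w_\omega.\tag{7}$$

Let $\omega$ be idle, and drop the subscript from $N,h,\kappa,\sigma$. Every edge of $E_\omega$ is moved by exactly its two end desks. Since $\varphi_\omega''$ is Lipschitz, Taylor's formula gives
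$$\Gamma_\omega=N-\frac\sigma{4N}\sum_{e,e'}\kappa(p_e-p_{e'})\sum_a(\Delta^a_e-\Delta^a_{e'})^2+O(\varepsilon).$$
The inner sum equals $4$ if $e$ and $e'$ share no desk. At most $2w_\omega N=2N^2/r$ ordered pairs share a desk, counting $e=e'$, and $0\le\kappa\le1/h$. So
$$\Gamma_\omega\le N-\frac\sigma N\left(\sum_{e,e'}\kappa(p_e-p_{e'})-\frac{2N^2}{rh}\right)+O(\varepsilon).$$

The function $f(x)=\frac1{Nh}\big|\{e\in E_\omega:|x-p_e|\le h/2\}\big|$ is a probability density supported in an interval of length $\ell_\omega(p)+h$. By Cauchy–Schwarz,
$$\frac1{N^2}\sum_{e,e'}\kappa(p_e-p_{e'})=\int f^2\ge\frac1{\ell_\omega(p)+h}.$$
Therefore
$$\Gamma_\omega\le rw_\omega\left(1-\frac{\sigma}{\ell_\omega(p)+h}+\frac{2\sigma}{rh}\right)+O(\varepsilon).\tag{8}$$

The main term in (8) is bounded and continuous in $p$. Insert (7) and (8) into (6), pass to the limit, and divide by $r$. ∎

**Proof of Theorem 2.** By Lemmas 2(d) and 6, $B(p)$ is $\mu$-almost surely a box. Put
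$$\tau=r^{-1/2},\qquad w_\Lambda=\sum_{\omega\in\Lambda}w_\omega,\qquad w_\Omega=\sum_{\omega\in\Omega}w_\omega,\qquad Y_\omega=\frac{\ell_\omega(p)}{\ell^*_\omega}+\tau.$$
All sums below run over $\Lambda$. Lemma 7 with $h_\omega=\tau\ell^*_\omega$, and inequality (1), give respectively
$$\mathbb E_\mu\sum\frac{w_\omega}{Y_\omega}\le w_\Lambda+2\tau w_\Omega,\qquad\mathbb E_\mu\sum w_\omega Y_\omega\le(1+\tau)w_\Lambda.$$
Adding these and subtracting $2w_\Lambda$, we obtain
$$\mathbb E_\mu\sum w_\omega\frac{(Y_\omega-1)^2}{Y_\omega}\le3\tau w_\Omega.$$
By Cauchy–Schwarz,
$$\mathbb E_\mu\sum w_\omega|Y_\omega-1|\le\sqrt{3\tau w_\Omega\cdot2w_\Omega}=\sqrt{6\tau}\,w_\Omega.$$
Removing the shift $\tau$ costs at most $\tau w_\Omega\le\sqrt\tau\,w_\Omega$. As $\sqrt6+1<4$, the stated bound follows.

Finally, the set of boxes is compact, and every box with margins $\ell^*$ is a Nash box. So for each $\delta>0$, all boxes with margins sufficiently close to $\ell^*$ have transaction prices within $\delta$ of $Q^*$. Markov's inequality completes the proof. ∎

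### A.5 Proofs of Section 5

**Proof of Corollary 1.** Let $u$ be the payoffs of the efficient matching at prices $p$. Then $p\in P^*$ if and only if $u\ge0$ and every idle trade, with buyer $b$ and seller $s$, satisfies
$$v^b(\{\omega\})-u_b\le p_\omega\le u_s-v^s(\{\omega\}).$$
So $P^*$ is bounded, and the market is regular and separable by Proposition 1. The largest box with payoffs $u$ has margins $u_b+u_s-S_\omega$. Theorem 2 gives the convergence.

Among maximizers, the sum $u_b+u_s$ is fixed across every trade. It equals $S_\omega$ for active trades and $S_\omega+\ell^*_\omega$ for idle ones. An unmatched agent has payoff zero, which then determines $u$ throughout a connected network. ∎

**Proof of Theorem 3.** Write $u_i(p)=u^i(\Phi_i,p)$. In $\mathcal M^+$, the allocation $\Phi$ is demanded exactly when the old prices lie in $P^*$ and
$$-u_i(p)\le p_{\omega_i}\le0\qquad\text{for all }i\in I^+.$$
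At $p^\circ$, an essential agent strictly prefers $\Phi_i$ to $\emptyset$, so $u_i(p^\circ)>0$. Setting $p_{\omega_i}=-u_i(p^\circ)/2$ gives an equilibrium without ties. Hence $\mathcal M^+$ is regular, with the same $\Phi$ and $U$. Each new inequality involves one idle price, so separability is preserved.

Set $w_\omega=2$ for the old trades and $w_{\omega_i}=\lceil K\alpha_i\rceil$. Finding a Nash box of $\mathcal M^+$ amounts to maximizing
$$\frac2K\sum_{\omega\in\Lambda}\log\ell_\omega+\sum_{i\in I^+}\frac{\lceil K\alpha_i\rceil}K\log u_i$$
over boxes of $\mathcal M$, where $\ell$ and $u$ are their margins and payoffs.

Margins are bounded above. So any limit point $u$ of the optimal payoffs as $K\to\infty$ satisfies $\sum\alpha_i\log u_i\ge\sum\alpha_i\log u'_i$ whenever $u'>0$ is the payoff vector of a box with positive margins. Mixing with a small box around $p^\circ$ shows that such vectors $u'$ are dense in $U$. Hence $u=u^\alpha$.

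Fix $K$ so that all Nash boxes of $\mathcal M^+$ have payoffs within $\delta/2$ of $u^\alpha$. Theorem 2 then provides $r_0$.

For (i), all vectors in $U$ have coordinate sum $W$. If $\alpha\in U$ is positive, then every $u\in U$ satisfies
$$\sum_i\alpha_i\log\frac{u_i}{\alpha_i}\le\sum_i(u_i-\alpha_i)=0,$$
so $u^\alpha=\alpha$. Positive vectors are dense in $U$.

For (ii), $u^\alpha>0$ because $u(p^\circ)>0$. The first-order condition gives $\sum_iu_i/u^\alpha_i\le|I^+|$ for all $u\in U$. Every term is nonnegative, so $u^\alpha_i\ge u_i/|I^+|$. ∎
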